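\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\ox}{\otimes}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\bE}{\mathbf{E}}
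\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}

\begin{document}

\title{\textbf{Dimension-Free Entropic Bounds on Virtual Recovery\\ of Pure States under Independent Loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A virtual quantum Markov chain is a state whose measurement statistics can be restored from a subsystem by sampling channels and post-processing. For a fixed tripartition, the conditional mutual information does not control the sampling overhead of this task. We prove entropic bounds on the overhead when each of $n$ qudits is erased independently, at known positions. For every pure state and loss rate $p\le1/4$, the logarithm of the overhead at error $\varepsilon$ is $O\big((1+I)^2/((1-\kappa)\varepsilon^4)\big)$. Here $I$ is the conditional mutual information at loss rate $2p$, and $\kappa$ is the average maximal correlation between two disjoint random fragments of density $2p$. No dimension enters, and $I$ need not be small. For exact recovery, suppose that the support of the pure state on the lossy qudits contains a product state or a constant-depth circuit state. Then the virtual non-Markovianity is at least a worst-case R\'enyi leakage, and at most linear in the same leakage at any larger loss rate. If the support instead contains the unique ground state of a gapped frustration-free local Hamiltonian, the upper bound is quadratic. At every loss rate below one, the fidelity with such a ground state can be estimated at a cost independent of $n$. The proofs show that averaging over loss patterns can be carried out virtually on amplitudes.
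\end{abstract}

\section{Introduction}

Quantum recovery asks whether a discarded subsystem $C$ of a state $\rho_{ABC}$ can be regenerated by acting on $B$ alone. A channel does this perfectly exactly when $\rho_{ABC}$ is a quantum Markov chain. Such states have an algebraic description, and also an entropic one, namely $I(A:C|B)=0$~\cite{Petz,HJPW}. Fawzi and Renner~\cite{FR} made the entropic description robust: some channel $\mathcal R_{B\to BC}$ satisfies
\begin{equation}\label{eq:FR}
F\big(\rho_{ABC},\mathcal R(\rho_{AB})\big)\ge 2^{-I(A:C|B)/2},\qquad F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1 .
\end{equation}
This inequality contains no dimension, which makes it useful for many-body systems. It guarantees an accurate recovery only when the conditional mutual information is well below one bit.

Chen, Zhu, He, Jing and Wang~\cite{VQMC} introduced \emph{virtual quantum Markov chains} (VQMCs), for which the recovery may be a signed combination $c_1\mathcal N_1-c_2\mathcal N_2$ of channels. Sampling the two channels restores every expectation value, with $(c_1+c_2)^2$ times as many copies. They characterized VQMCs algebraically, showed that the W state is one and the GHZ state is not, and defined the virtual non-Markovianity $\nu=\log\min(c_1+c_2)$. They asked how $\nu$ relates to the conditional mutual information, and whether approximate VQMCs have an entropic characterization. The evidence has been negative. Two states with the same conditional mutual information can have finite and infinite $\nu$~\cite[Example 4]{VQMC}, and Liu, Lin and Xu~\cite{LLX} showed that neither quantity bounds the other.

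These counterexamples fix the lost subsystem in advance. What happens if it is random, as when atoms or photons are lost from a large system? Inverting the loss on each of $n$ sites costs an overhead exponential in $n$. The question is whether the cost can instead be bounded by the information that the lost sites carry away.

In this paper, we prove bounds of this kind. Let each site be erased independently with probability $p$, and let $\nu_p^\varepsilon$ be the least logarithmic overhead of virtual recovery with trace-norm error $\varepsilon$. For every pure state $\psi$ and $p\le1/4$, we show that (cf.~Corollary~\ref{cor:cmi})
\begin{equation}\label{eq:headline}
\nu_p^\varepsilon(\psi)\le c\,\frac{\big(1+I(A:C|B)\big)^2}{(1-\kappa)\,\varepsilon^4}.
\end{equation}
Here $c$ is universal, the conditional mutual information is evaluated at loss rate $2p$, and $\kappa$ is the average maximal correlation between two disjoint random fragments of density $2p$. Like Eq.~\eqref{eq:FR}, this bound is dimension-free. Unlike Eq.~\eqref{eq:FR}, it gives an arbitrarily small error even when many bits have leaked. The GHZ state shows that the factor $1-\kappa$ cannot be dropped. A more general form holds at all loss rates below one and compares the lost sites with a reference state of our choice. For a product reference, the bound is linear in the leaked information, which is optimal (cf.~Sec.~\ref{sec:approx}).

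Furthermore, we obtain a two-sided bound for exact recovery. Suppose that the support of $\psi$ on the lossy sites contains a product state or the output of a constant-depth circuit. Then, for all $0<p<q<1$,
\begin{equation}\label{eq:twosided}
\Lambda_p\le\nu_p(\psi)\le c'(1+\Lambda_q).
\end{equation}
The quantity $\Lambda$ is a worst-case R\'enyi-$\frac12$ leakage relative to that state, and $c'$ depends only on $p/q$ and on the size of the light cones (cf.~Theorem~\ref{thm:exact}). For the unique ground state of a gapped frustration-free local Hamiltonian, the upper bound becomes quadratic.

All the upper bounds follow from one result: an \emph{amplitude} averaged over loss patterns can be approximately implemented at any smaller loss rate, with an overhead independent of $n$ (cf.~Theorem~\ref{thm:main}). It also has two consequences for the ground states just mentioned, at every loss rate below one. The fidelity of an arbitrary state with such a ground state can be estimated from a number of lossy copies independent of $n$ (cf.~Corollary~\ref{cor:fid}). Moreover, W-type states, which a bounded number of local lowering operators annihilate, are VQMCs with overhead independent of $n$ (cf.~Example~\ref{ex:W}).

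\section{Virtual recovery from random subsystems}\label{sec:main}

All systems are finite-dimensional and logarithms are binary. The letter $c$ denotes a universal constant that may change between formulas. We write $\cL(\cH)$ for the operators on $\cH$ and $\|\cdot\|_\diamond$ for the completely bounded trace norm. HPTP stands for Hermitian-preserving and trace-preserving.

The system $X=X_1\cdots X_n$ is exposed to loss, and $A$ is an inaccessible reference. We denote the set of surviving sites by $S$ and its complement by $T$. Let $\mu_p$ be the law under which each site is missing from $S$ independently with probability $p$, and let $\EE_p$ be its expectation. The loss channel is
\begin{equation}
\cE_p(Z)=\bigoplus_S\mu_p(S)\tr_TZ .
\end{equation}

\begin{definition}[Virtual non-Markovianity under loss]
For a state $\rho_{AX}$ and $\varepsilon\ge0$, let
\begin{equation}
\nu_p^\varepsilon(\rho)=\log\min\big\{\|\sR\|_\diamond\ \big|\ \sR\text{ is HPTP},\ \|\sR\circ\cE_p(\rho_{AX})-\rho_{AX}\|_1\le\varepsilon\big\},\qquad \nu_p=\nu_p^0 .
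\end{equation}
\end{definition}

Let $B$ hold the surviving sites and $C$ the lost sites, each with a classical copy of $S$. Splitting $X$ into $BC$ is a channel that can be undone. Also, the diamond norm of an HPTP map equals its least value of $c_1+c_2$~\cite[Theorem 3]{RTG}. Hence $\nu_p(\rho)$ is the virtual non-Markovianity of $\rho_{ABC}$ in the sense of~\cite{VQMC}. It is enough to construct linear recovery maps, by the following observation.

\begin{lemma}\label{lem:hptp}
If a linear map $\sR$ satisfies $\|\sR\circ\cE_p(\rho)-\rho\|_1\le\varepsilon$, then $\nu_p^{2\varepsilon}(\rho)\le\log(2\|\sR\|_\diamond+1)$.
\end{lemma}

\begin{proof}
Passing to $\sR'(Z)=\frac12\big(\sR(Z)+\sR(Z^\dagger)^\dagger\big)$ increases neither the norm nor the error. Now add the map $Z\mapsto(\tr Z-\tr\sR'(Z))\,\omega$, where $\omega$ is a fixed state. The sum is HPTP. The added map has norm at most $1+\|\sR\|_\diamond$, and its output on $\cE_p(\rho)$ has trace norm at most $\varepsilon$.
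\end{proof}

Throughout, we fix two loss rates $0<p<q<1$ and put
\begin{equation}
a=1-p/q .
\end{equation}
Recovery takes place at rate $p$, while leakage is measured at rate $q$. We compare the lost sites with a reference state $\sigma_X$, for which we use two notions of regularity.

\begin{definition}[Reference states]\label{def:ref}
Let $\ket\Omega_{X'X}$ purify $\sigma_X$. Let $\Pi_T$ project onto $\{O\ket\Omega: O\text{ acts on }X_T\}$. This is the support projector of $\Omega_{X'X_S}$, so it acts only on $X'X_S$. The \emph{gap} of $\sigma$ is
\begin{equation}
\delta_q(\sigma)=1-\big\|\EE_q\Pi_T-\proj\Omega\big\|_\infty ,
\end{equation}
which does not depend on the purification. We call $\sigma$ \emph{$k$-commuting} if some purification satisfies $\proj\Omega=P_1\cdots P_n$ for commuting projectors $P_i$ with the following locality. Each $P_i$ acts on $X'$ and on a set $N_i\ni i$ of at most $k$ sites, and each site lies in at most $k$ of these sets.
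\end{definition}

Product states, pure or mixed, are $1$-commuting. Bounded-degree graph states and outputs of constant-depth circuits are $O(1)$-commuting.

The gap is controlled by correlations. For disjoint sets $T,T'$, the maximal correlation~\cite{Beigi} is the maximum of $|\tr\sigma O^\dagger O'|$ over operators $O$ on $X_T$ and $O'$ on $X_{T'}$ with
\[
\tr\sigma O=\tr\sigma O'=0,\qquad \tr\sigma O^\dagger O\le1,\qquad\tr\sigma O'^\dagger O'\le1 .
\]
For $q\le1/2$, let $\kappa_q(\sigma)$ be its average when each site independently joins $T$ with probability $q$, joins $T'$ with probability $q$, and otherwise joins neither.

\begin{proposition}\label{prop:gap}
(i) For every $\sigma$ and $q\le1/2$, we have $\delta_q(\sigma)\ge(1-\kappa_q(\sigma))/2$.

(ii) Let $H=\sum_xh_x$ be a sum of projectors, each acting on at most $k$ qudits and overlapping at most $g$ others, where $g\ge1$. Suppose that $H$ has a unique zero-energy state $\Omega$ and spectral gap at least $\Delta$. If $\sigma$ is the marginal of $\Omega$ on any set $X$ of qudits, then
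\begin{equation}
\delta_q(\sigma)\ge\frac{(1-q)^k\Delta}{4(g+1)(\Delta+g^2)} .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:gap}. To treat both kinds of reference together, we let $\Gamma$ be either of the functions
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\frac{x^2}{a\,\delta_q(\sigma)}\quad\text{if }\delta_q(\sigma)>0,
\qquad\qquad
\Gamma(x)=c_{a,k}\,x\quad\text{if $\sigma$ is $k$-commuting}.
\end{equation}
Here $c_{a,k}\ge1$ depends only on $a$ and $k$. Every statement involving $\Gamma$ assumes the corresponding condition on $\sigma$. Note that $\Gamma(x)\ge x$ and $\Gamma(bx)\le b^2\Gamma(x)$ for $b,x\ge1$.

A \emph{local family} $V=(V_S)_S$ consists of contractions $V_S:\cH_{X_S}\to\cH_{X'}\ox\cH_{X_S}\ox\cH_Y$, extended by the identity on $X_T$. The output system $Y$ is arbitrary. The \emph{averaged amplitude} of $V$ is
\begin{equation}\label{eq:K}
K=\EE_q\,\bra\Omega V_S\ :\ \cH_X\to\cH_Y .
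\end{equation}
There are two obstacles to implementing $K$ after loss. The projection onto $\Omega$ involves the lost sites. In addition, $KZK^\dagger$ contains two independent loss patterns, whereas one copy of the state provides only one. The next theorem overcomes both.

\begin{theorem}\label{thm:main}
For every local family and every $\eta\in(0,1]$, there is a linear map $\sR$ with
\begin{equation}
\big\|\sR\circ\cE_p-K(\cdot)K^\dagger\big\|_\diamond\le\eta,\qquad\log\|\sR\|_\diamond\le c\,\Gamma\big(\log(2/\eta)\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\cK=L^2(\mu_q)\ox\cH_{X'X}$ be the space of vector-valued functions of $S$, with inner product $\langle f,g\rangle=\EE_q\langle f(S),g(S)\rangle$. Let $\bE_i$ average over whether $i\in S$. These operators are commuting orthogonal projectors, and $\bE=\prod_i\bE_i$ projects onto the constant functions.

The family $V$ defines a contraction $\mathbf V:\cH_X\to\cK\ox\cH_Y$ by $(\mathbf Vu)(S)=V_Su$. For later use, let $W$ be a second local family. For an operator $\bG$ on $\cK$, define
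\begin{equation}\label{eq:Phi}
\Phi_{\bG}(Z)=\tr_{\cK}\big[\bG\,\mathbf VZ\mathbf W^\dagger\big],\qquad\text{so that}\qquad\|\Phi_\bG\|_\diamond\le\|\bG\|_\infty .
\end{equation}
For $W=V$ and $\bG_0=\bE\ox\proj\Omega$, we have $\Phi_{\bG_0}(Z)=KZK^\dagger$. Two purifications are related by a partial isometry on $X'$, which can be absorbed into $V$. We may therefore use any purification.

Call a map \emph{accessible} if it equals $\sR\circ\cE_p$ with $\|\sR\|_\diamond\le1$. The accessible maps form a compact set. We will find a semigroup that gives accessible maps at short times and converges to $\bG_0$, and then extrapolate.

\emph{Step 1: a criterion for accessibility.} Suppose that, for all $f$ and $g$,
\begin{equation}\label{eq:crit}
\langle f,\bG g\rangle=\EE\,\langle f(S'),M\,g(S)\rangle .
\end{equation}
Here $(S,S',U,M)$ is a random tuple such that $S\cup S'\subseteq U$ and $M$ is a contraction on $X'X_U$. Suppose also that sites are missing from $U$ independently, each with probability at least $p$. We claim that $\Phi_\bG$ is accessible.

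By adding independent random sites to $U$, we may assume that its law is $\mu_p$. Equation~\eqref{eq:crit} gives
\begin{equation}
\Phi_\bG(Z)=\EE\,\tr_{X'X}\big[MV_SZW_{S'}^\dagger\big]=\EE\,\tr_{X'X_U}\big[MV_S(\tr_{U^c}Z)W_{S'}^\dagger\big].
\end{equation}
Conditioned on $U$, the right side is a map $\sR_U$ with $\|\sR_U\|_\diamond\le1$, applied to $\tr_{U^c}Z$. Let $\sR$ read the surviving set $U$ and apply $\sR_U$. Then $\sR\circ\cE_p=\Phi_\bG$ and $\|\sR\|_\diamond\le1$.

\emph{Step 2: a reference with gap $\delta=\delta_q(\sigma)>0$.} Put $Q_S=I-\Pi_T$ and
\begin{equation}
\bH=\bN+\bQ,\qquad\bN=\sum_i(I-\bE_i),\qquad(\bQ f)(S)=Q_Sf(S).
\end{equation}
The operator $\bH$ annihilates the constant function $\Omega$. Any $f$ orthogonal to that function can be written as $u+w$, where $u\perp\Omega$ is constant and $\bE w=0$. We have $\langle f,\bN f\rangle\ge\|w\|^2$. Since $\bQ$ is a projector, we also have
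\[
\delta\|u\|^2\le\|\bQ u\|^2\le2\|\bQ f\|^2+2\|w\|^2 .
\]
Together these give $\delta\|f\|^2\le3\langle f,\bH f\rangle$. Thus $\bG_0$ projects onto $\ker\bH$, and all nonzero eigenvalues of $\bH$ are at least $\delta/3$.

Fix $t\in[0,a]$ and an integer $m\ge1$. Draw $S_0$ from $\mu_q$. Obtain $S_{l+1}$ from $S_l$ by resampling each site independently with probability $1-e^{-t/m}$. This chain is reversible with transition operator $e^{-t\bN/m}$, so
\begin{equation}
\big\langle f,(e^{-t\bN/m}e^{-t\bQ/m})^mg\big\rangle
=\EE\,\big\langle f(S_m),\,e^{-tQ_{S_{m-1}}/m}\cdots e^{-tQ_{S_0}/m}\,g(S_0)\big\rangle .
\end{equation}
The product on the right is a contraction on $X'X_U$, where $U=\bigcup_lS_l$. Different sites evolve independently. A site is missing from $U$ whenever it is missing from $S_0$ and never resampled, which has probability $qe^{-t}\ge q(1-a)=p$. Step 1 therefore applies. Letting $m\to\infty$ in the Lie product formula shows that $\Phi_{e^{-t\bH}}$ is accessible for $0\le t\le\tau:=a$.

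\emph{Step 3: a $k$-commuting reference.} In this case take
\begin{equation}
\bH=\sum_i(I-\bE_i\ox P_i).
\end{equation}
This is a sum of commuting projectors. Its eigenvalues are nonnegative integers, and $\bG_0$ projects onto its kernel. Moreover,
\[
e^{-t\bH}=\EE_J\prod_{i\in J}(\bE_i\ox P_i),
\]
where $J$ contains each site independently with probability $1-e^{-t}$. So Eq.~\eqref{eq:crit} holds with $S\sim\mu_q$ independent of $J$, with $S'$ obtained by resampling $S$ on $J$, and with $M=\prod_{i\in J}P_i$.

It remains to construct $U$. Let $t\le\tau:=(a/k)^k$. For each $i$ and each $j\in N_i$, take an independent bit $\xi_{ij}$ that equals $1$ with probability $a/k$. Put $i$ in $J$ if $\xi_{ij}=1$ for all $j\in N_i$ and a further independent coin succeeds. That coin has success probability $(1-e^{-t})(k/a)^{|N_i|}\le1$, so $J$ has the required law. Set
\[
U=S\cup\{j:\xi_{ij}=1\text{ for some }i\}.
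\]
Then $U$ contains $N_i$ for every $i\in J$, and hence also $S'$. Sites are missing from $U$ independently, each with probability at least $q(1-a/k)^k\ge p$. By Step 1, $\Phi_{e^{-t\bH}}$ is accessible for $0\le t\le\tau$.

\emph{Step 4: extrapolation.} Apply Lemma~\ref{lem:extra} in Appendix~\ref{app:extra}, using part (i) with $\Delta=\delta/3$ after Step 2, or part (ii) after Step 3. It provides times $t_j\in[0,\tau]$ and real weights $w_j$ with
\begin{equation}
\Big\|\sum_jw_je^{-t_j\bH}-\bG_0\Big\|_\infty\le\eta,\qquad\log\sum_j|w_j|\le c\,\Gamma\big(\log(2/\eta)\big).
\end{equation}
Write $\Phi_{e^{-t_j\bH}}=\sR_j\circ\cE_p$ with $\|\sR_j\|_\diamond\le1$. By Eq.~\eqref{eq:Phi}, the map $\sR=\sum_jw_j\sR_j$ has the stated properties.
\end{proof}

Theorem~\ref{thm:main} makes no assumption on the input state. We record two consequences of this. In both, $Y$ is trivial, so $\sR\circ\cE_p(Z)=\tr[(\EE_pO_S)Z]$ for operators $O_S$ on $X_S$ with $\|O_S\|_\infty\le\|\sR\|_\diamond$.

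\begin{corollary}\label{cor:fid}
Let $\sigma=\proj\phi$ be pure and $\varepsilon\in(0,1)$. For an arbitrary unknown state $\rho_X$, the fidelity $\bra\phi\rho\ket\phi$ can be estimated within $\varepsilon$, with probability $0.99$, from $2^{c\,\Gamma(\log(2/\varepsilon))}$ copies of $\cE_p(\rho)$ measured separately.
\end{corollary}

\begin{proof}
Take $X'$ trivial, $V_S=I$ and $\eta=\varepsilon/2$. Then $\|\EE_pO_S-\proj\phi\|_\infty\le\varepsilon/2$. Measure the Hermitian part of $O_S$ on each copy and apply Hoeffding's inequality.
\end{proof}

Fix any $p<1$ and choose $q=(1+p)/2$. The number of copies is then $\mathrm{poly}(1/\varepsilon)$ for bounded-degree graph states and constant-depth circuit states. It is $2^{O(\log^2(2/\varepsilon))}$ for the ground states in Proposition~\ref{prop:gap}(ii), with $k,g,\Delta$ fixed. Waiting for a single copy without loss takes $(1-p)^{-n}$ trials on average.

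\begin{corollary}\label{cor:product}
Let $O^{(1)}=\EE_qO^{(1)}_S$ and $O^{(2)}=\EE_qO^{(2)}_S$, where the $O^{(j)}_S$ are contractions on $X_S$. For every $\eta\in(0,1]$, there are operators $O_S$ on $X_S$ with
\[
\|\EE_pO_S-O^{(1)}O^{(2)}\|_\infty\le\eta,\qquad\|O_S\|_\infty\le(2/\eta)^{c\,c_{a,1}} .
\]
\end{corollary}

\begin{proof}
Repeat Steps 1, 3 and 4 with $X'$ trivial, $P_i=I$, $V_S=O_S^{(2)}$ and $W_S=O_S^{(1)\dagger}$. The kernel projector is now $\bE$, and $\Phi_\bE(Z)=\tr[O^{(1)}O^{(2)}Z]$.
\end{proof}

Thus the observables that can be recovered cheaply are approximately closed under multiplication, provided the loss rate is allowed to decrease.

\begin{remark}
For a basis state $\phi$ and a classical input, Corollary~\ref{cor:fid} is the lossy population recovery problem of Dvir, Rao, Wigderson and Yehudayoff~\cite{DRWY}. Moitra and Saks~\cite{MS} solved it in polynomial time at every loss rate, sharp exponents appear in~\cite{PSW,DOS}, and Flammia and O'Donnell~\cite{FO} applied it to Pauli channels. We do not improve that classical case. Extrapolating in a noise parameter is an idea from this literature and from error mitigation~\cite{TBG}. The resampling semigroup comes from dynamical percolation and noise sensitivity~\cite{HPS,BKS}. Our contribution is to extrapolate in the correlation between the two loss patterns in $KZK^\dagger$, while applying the noncommuting tests $\Pi_T$ along the way.
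\end{remark}

\section{Quantifying virtual non-Markovianity by leakage}\label{sec:exact}

Let $\psi_{AX}$ be pure, and let $\cC\subseteq\cH_X$ be the support of $\psi_X$. The blocks $\bra i_A\psi\ket j_A$ span $\cL(\cC)$. Hence $\sR$ recovers $\psi$ exactly if and only if $\sR\circ\cE_p=\id$ on $\cL(\cC)$. In particular, $\nu_p(\psi)$ depends only on $\cC$, so we compare it with a worst-case quantity.

\begin{definition}[R\'enyi leakage]
For a subspace $\cC$ and a state $\sigma_X$, let
\begin{equation}
\Lambda_q(\cC\|\sigma)=\max_\varphi\ \big\{-\log\EE_q\,F\big(\varphi_{AX_T},\ \varphi_A\ox\sigma_{X_T}\big)\big\},
\end{equation}
where $\varphi_{AX}$ ranges over purifications of states supported on $\cC$.
\end{definition}

The expression being maximized is half the sandwiched R\'enyi divergence $\widetilde D_{1/2}(\varphi_{AC}\|\varphi_A\ox\sigma_C)$. Its von Neumann counterpart is $I(A:C|B)_\varphi+D(\varphi_C\|\sigma_C)$. We first show that any averaged amplitude which is bounded below on $\cC$ gives an exact recovery.

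\begin{proposition}\label{prop:exact}
Suppose that an averaged amplitude satisfies $\|Ku\|\ge\theta\|u\|$ for all $u\in\cC$, where $0<\theta\le1$. Then $\nu_p(\psi)\le c\,\Gamma(\log(2/\theta))$.
\end{proposition}

\begin{proof}
Choose $L:\cH_Y\to\cC$ with $LKu=u$ on $\cC$ and $\|L\|_\infty\le1/\theta$. Let $\sR$ be given by Theorem~\ref{thm:main} with $\eta=\theta^2/2$, and put $\sR_1=L\sR(\cdot)L^\dagger$. The restriction $\Psi$ of $\sR_1\circ\cE_p$ to $\cL(\cC)$ maps this space into itself, and $\|\Psi-\id\|_\diamond\le1/2$. The Neumann series gives $\|\Psi^{-1}\|_\diamond\le2$. So $\Psi^{-1}\circ\sR_1$ recovers $\psi$ exactly, with norm at most $2\theta^{-2}\|\sR\|_\diamond$. Lemma~\ref{lem:hptp} completes the proof.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\psi_{AX}$ be pure, with support $\cC$ on $X$. For every reference $\sigma$ as in Eq.~\eqref{eq:Gamma},
\begin{equation}
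\nu_p(\psi)\le c\,\Gamma\big(1+\Lambda_q(\cC\|\sigma)\big).
\end{equation}
Conversely, every state $\sigma$ supported on $\cC$ satisfies $\Lambda_p(\cC\|\sigma)\le\nu_p(\psi)$.
\end{theorem}

\begin{proof}
For the upper bound, we combine Uhlmann's theorem with a minimax argument, as B\'eny and Oreshkov did for physical recovery~\cite{BO}. Let $Y$ be a copy of $X$, and let $\varphi$ purify a state $\rho$ on $\cC$. The vector $\ket\varphi_{AX}$ purifies $\varphi_{AX_T}$ using $X_S$. The vector $\ket\Omega_{X'X}\ket\varphi_{AY}$ purifies $\varphi_A\ox\sigma_{X_T}$ using $X'X_SY$. Applying Uhlmann's theorem for each $S$ gives
\begin{equation}
\EE_qF(\varphi_{AX_T},\varphi_A\ox\sigma_{X_T})
=\max_V\operatorname{Re}\EE_q\,\bra\Omega_{X'X}\bra\varphi_{AY}V_S\ket\varphi_{AX}
=\max_V\operatorname{Re}\tr(\rho K).
\end{equation}
The function $\operatorname{Re}\tr(\rho K)$ is real-bilinear in $\rho$ and $V$, and both range over compact convex sets. By the minimax theorem, a single local family satisfies
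\[
\operatorname{Re}\langle u,Ku\rangle\ge2^{-\Lambda_q(\cC\|\sigma)}\qquad\text{for all unit vectors }u\in\cC .
\]
Now apply Proposition~\ref{prop:exact} with $\theta=2^{-\Lambda_q(\cC\|\sigma)}$.

For the lower bound, we use Uhlmann's theorem in the form $\|\tr_G\ket u\bra v\|_1=F(u_G,v_G)$, valid for any subsystem $G$. Put
\[
\ket u=\ket\varphi_{AX}\ket\Omega_{X'Y},\qquad\ket v=\ket\varphi_{AY}\ket\Omega_{X'X},\qquad Z=\tr_A\ket u\bra v .
\]
Then $\|Z\|_1=F(\varphi_A,\varphi_A)=1$. Since $\sigma$ is supported on $\cC$, we have $Z\in\cL(\cC)\ox\cL(\cH_{X'Y})$. Every exact recovery $\sR$ therefore restores $Z$, and
\[
1\le\|\sR\|_\diamond\,\|\cE_p(Z)\|_1=\|\sR\|_\diamond\,\EE_p\big\|\tr_{AX_T}\ket u\bra v\big\|_1=\|\sR\|_\diamond\,\EE_pF(\varphi_{AX_T},\varphi_A\ox\sigma_{X_T}).
\]
Optimizing over $\varphi$ and $\sR$ proves the claim.
\end{proof}

If $\cC$ supports a $k$-commuting state, Theorem~\ref{thm:exact} gives Eq.~\eqref{eq:twosided}. Nothing is assumed about the other states in $\cC$, or about its dimension.

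\paragraph{W-type states}
Let $\cC$ be spanned by the basis states with at most $N$ sites different from $\ket0$, and take $\sigma=\proj0^{\ox n}$. The operator $\zeta_A=\bra{0_T}\varphi_{AX_T}\ket{0_T}$ satisfies $\zeta_A\le\varphi_A$. The fidelity in the definition of $\Lambda_q$ therefore equals $F(\zeta_A,\varphi_A)\ge\tr\zeta_A$, whose average is at least $(1-q)^N$. Hence $\nu_p=O(N)$ for $N\ge1$ and every fixed $p<1$. This case resembles the inversion of photon loss at bounded photon number~\cite{KHL}. Our method also covers an interacting, entangled vacuum.

\begin{example}\label{ex:W}
Let $H=\sum_xb_x^\dagger b_x$, where each $b_x$ is a contraction acting on at most $k$ sites and overlapping at most $g$ others, with $g\ge1$. Suppose that $H$ has a unique zero-energy state $\Omega$ and gap at least $\Delta\in(0,1]$. For $N\ge1$, let $\cC_N$ be the space annihilated by every product of $N+1$ of the $b_x$. Then, for every $p<1$, every pure state whose support on $X$ lies in $\cC_N$ satisfies
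\[
\nu_p=O\big(N^2\log^2(N+1)\big),
\]
with a constant depending only on $p,k,g$ and $\Delta$.
\end{example}

\begin{proof}
Take $q=(1+p)/2$ and $\sigma=\proj\Omega$. Let $h_x$ be the support projector of $b_x^\dagger b_x$. The operator $\sum_xh_x\ge H$ has the same kernel as $H$, so Proposition~\ref{prop:gap}(ii) bounds $\delta_q(\sigma)$ from below.

For a word $\mathbf x=(x_1,\dots,x_j)$, let $b_{\mathbf x}=b_{x_1}\cdots b_{x_j}$. We write $\mathbf x\subseteq S$ if every factor acts inside $S$. Iterating the gap inequality $\|u\|^2\le|\langle\Omega,u\rangle|^2+\Delta^{-1}\sum_x\|b_xu\|^2$ gives
\begin{equation}\label{eq:frame}
\sum_{|\mathbf x|\le N}|\langle\Omega,b_{\mathbf x}u\rangle|^2\ge\Delta^N\|u\|^2\qquad(u\in\cC_N).
\end{equation}

Let $P_S$ project onto the joint kernel of the $b_{\mathbf x}$ with $\mathbf x\subseteq S$ and $|\mathbf x|=N+1$. It acts on $X_S$. Its range contains $\cC_N$ and is invariant under each $b_x$ inside $S$. Split the terms into $g+1$ classes, each with pairwise disjoint supports. We have $h_x=b_x^+b_x$, where the pseudoinverse $b_x^+$ acts on the same sites as $b_x$. So any product of $N+1$ distinct $h_x$ from one class, all inside $S$, annihilates the range of $P_S$. These projectors commute, and it follows that
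\[
\sum_{x\subseteq S}\|b_xu\|^2\le\sum_{x\subseteq S}\langle u,h_xu\rangle\le(g+1)N\|u\|^2\qquad\text{whenever }P_Su=u .
\]
Put $M=(N+1)((g+1)N)^N$. Iterating the last bound shows that
\[
V_Su=M^{-1/2}\sum_{\mathbf x\subseteq S,\ |\mathbf x|\le N}b_{\mathbf x}P_Su\ox\ket{\mathbf x}_Y
\]
defines a local family. For $u\in\cC_N$, we get $Ku=M^{-1/2}\sum_{|\mathbf x|\le N}\Pr[\mathbf x\subseteq S]\,\langle\Omega,b_{\mathbf x}u\rangle\ket{\mathbf x}$. By Eq.~\eqref{eq:frame}, Proposition~\ref{prop:exact} applies with $\theta^2=(1-q)^{2kN}\Delta^N/M$. Finally, $\log(2/\theta)=O(N\log(N+1))$.
\end{proof}

For instance, let $G$ be a constant-depth circuit of invertible local gates, not necessarily unitary, and take $b_{i,\alpha}\propto G\ket0\bra\alpha_iG^{-1}$ for $\alpha\ne0$. Then $\cC_N$ is the image under $G$ of all states with at most $N$ excited sites. Example~\ref{ex:W} applies whenever the resulting Hamiltonian is gapped.

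\section{Approximate virtual quantum Markov chains}\label{sec:approx}

Once an error is allowed, the worst-case leakage can be replaced by von Neumann entropies of the given state. For pure $\psi_{AX}$, define
\begin{equation}\label{eq:I}
I_q(\psi\|\sigma)=\EE_q\,D\big(\psi_{AX_T}\,\|\,\psi_A\ox\sigma_{X_T}\big)=I(A:C|B)+\EE_q\,D(\psi_{X_T}\|\sigma_{X_T}),
\end{equation}
where $B$ and $C$ are formed at loss rate $q$. The second equality holds because $I(A:X_T)=I(A:X_T|X_S)$ for a pure state.

We use the quantum substate theorem~\cite{JRS}, in the form given by Jain and Nayak~\cite[Theorem 1]{JN}. It implies that, for states $\alpha,\beta$ with $D(\alpha\|\beta)<\infty$ and for $\eta\in(0,1)$, some state $\alpha'$ satisfies
\begin{equation}\label{eq:substate}
F(\alpha,\alpha')^2\ge1-\eta,\qquad\alpha'\le\lambda\beta,\qquad\lambda=\frac{2^{(D(\alpha\|\beta)+1)/\eta}}{1-\eta}.
\end{equation}

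\begin{theorem}\label{thm:approx}
For every pure $\psi_{AX}$, every reference $\sigma$ as in Eq.~\eqref{eq:Gamma}, and every $\varepsilon\in(0,1)$,
\begin{equation}
\nu_p^\varepsilon(\psi)\le c\,\Gamma\!\left(\frac{1+I_q(\psi\|\sigma)}{\varepsilon^2}\right).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $I_q(\psi\|\sigma)$ is finite. Let $\eta=(\varepsilon/12)^2$, and apply Eq.~\eqref{eq:substate} to
\[
\alpha=\bigoplus_S\mu_q(S)\,\psi_{AX_T},\qquad\beta=\bigoplus_S\mu_q(S)\,\psi_A\ox\sigma_{X_T},
\]
for which $D(\alpha\|\beta)=I_q(\psi\|\sigma)$. Dephasing the label $S$ preserves both conclusions, so we can take $\alpha'=\bigoplus_S\mu_q(S)\alpha'_S$. Then
\[
\alpha'_S\le\lambda\,\psi_A\ox\sigma_{X_T},\qquad\EE_q\tr\alpha'_S=1,\qquad\EE_qF(\psi_{AX_T},\alpha'_S)\ge1-\eta .
\]
Adjoin a large ancilla $G$. By Uhlmann's theorem, there are purifications $\ket{\chi_S}_{AXG}$ of $\alpha'_S$ with
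\[
\EE_q\big\|\ket{\chi_S}-\ket\psi\ket0_G\big\|^2\le2\eta .
\]

Let $Y$ be a copy of $X$. The vector $\ket\Omega_{X'X}\ket\psi_{AY}$ purifies $\psi_A\ox\sigma_{X_T}$. The operator inequality for $\alpha'_S$ therefore gives a contraction $W_S$ from $X'X_SY$ to $X_SG$ with $\ket{\chi_S}=\sqrt\lambda\,W_S\ket\Omega\ket\psi$. Define a local family by $V_S^\dagger=\bra0_GW_S$. Projecting onto $\bra0_G$ and averaging over $S$ shows that its averaged amplitude satisfies
\begin{equation}\label{eq:Kdagger}
\big\|\sqrt\lambda\,K^\dagger\ket\psi_{AY}-\ket\psi_{AX}\big\|\le\sqrt{2\eta}.
\end{equation}

Let $P$ be the spectral projector of $K^\dagger K$ for the interval $[0,\eta/\lambda]$. Then $\|\sqrt\lambda\,PK^\dagger\|_\infty\le\sqrt\eta$, and Eq.~\eqref{eq:Kdagger} gives $\|P\ket\psi\|\le(1+\sqrt2)\sqrt\eta$. Put $L=(K^\dagger K)^{-1}(I-P)K^\dagger$, with the inverse taken on the range of $I-P$. It satisfies $LK=I-P$ and $\|L\|_\infty^2\le\lambda/\eta$.

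Take $\sR$ from Theorem~\ref{thm:main} with accuracy $\eta^{3/2}/\lambda$, and put $\sR_1=L\sR(\cdot)L^\dagger$. Then
\[
\|\sR_1\circ\cE_p(\psi)-\psi\|_1\le\sqrt\eta+\|(I-P)\psi(I-P)-\psi\|_1\le\sqrt\eta+2\|P\ket\psi\|\le6\sqrt\eta=\varepsilon/2 .
\]
Also $\|\sR_1\|_\diamond\le(\lambda/\eta)\|\sR\|_\diamond$ and $\log(2\lambda/\eta^{3/2})\le c\,(1+I_q(\psi\|\sigma))/\varepsilon^2$. Lemma~\ref{lem:hptp} gives the result.
\end{proof}

Choosing $\sigma=\psi_X$ removes the last term of Eq.~\eqref{eq:I}. With Proposition~\ref{prop:gap}(i), this yields the following.

\begin{corollary}\label{cor:cmi}
For every pure $\psi_{AX}$, all $0<p<q<1$ and every $\varepsilon\in(0,1)$,
\begin{equation}
\nu_p^\varepsilon(\psi)\le c\,\frac{\big(1+I(A:C|B)\big)^2}{(1-p/q)\,\delta_q(\psi_X)\,\varepsilon^4},
\end{equation}
where the conditional mutual information is evaluated at loss rate $q$, and a zero denominator means an infinite bound. For $p\le1/4$ and $q=2p$, this gives Eq.~\eqref{eq:headline} with $\kappa=\kappa_{2p}(\psi_X)$.
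\end{corollary}

\paragraph{GHZ state and the role of the assumptions}
Suppose that a contraction $O_A$ gives an operator $Z=\tr_A(O_A\rho_{AX})$ with $\|Z\|_1=1$ and $\tr_iZ=0$ for every site $i$. Then $\|\cE_p(Z)\|_1=(1-p)^n$. A recovery with error $\varepsilon$ must satisfy $\|\sR\circ\cE_p(Z)\|_1\ge1-\varepsilon$, so
\begin{equation}\label{eq:lower}
\nu_p^\varepsilon(\rho)\ge n\log\frac1{1-p}+\log(1-\varepsilon).
\end{equation}

\begin{example}
Equation~\eqref{eq:lower} applies to each of the following qubit states.
\begin{itemize}
\item For the GHZ state on $A$ and $X$, take $O_A$ to be the bit flip. Here $I(A:C|B)\le2$ for all $n$. So the gap cannot be dropped from Corollary~\ref{cor:cmi}.
\item For $n$ Bell pairs between $A$ and $X$, take $O_A$ to be the product of all phase flips. With $\sigma$ maximally mixed and $q=2p<1$, we have $I_q(\psi\|\sigma)=4pn$. So the linear growth in Theorem~\ref{thm:approx} for product references is optimal at fixed $\varepsilon$.
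\item Let $X$ consist of uniformly random bits, let $A$ hold their parity, and take $O_A$ to be the phase flip. Here $I(A:C|B)\le1$ and $\rho_X$ is a product state. So purity cannot be dropped. For a mixed state, our upper bounds apply with the entropies of a purification.
\end{itemize}
\end{example}

\begin{remark}
Randomness of the lost subsystem is also needed in Theorem~\ref{thm:approx}. For the three-qubit GHZ state with a fixed lost qubit $C$, we have $D(\psi_{AC}\|\psi_A\ox I/2)=1$. Yet the operator $Z$ above is mapped to zero, so no virtual recovery has error below $1$.
\end{remark}

\section{Discussions}

For pure states under independent loss, we have bounded the overhead of virtual recovery by the information leaked at a larger loss rate, relative to a gapped or commuting reference state. The bounds involve neither the number of sites nor their dimensions. When such a reference is supported in $\cC$, a worst-case R\'enyi leakage bounds the virtual non-Markovianity from both sides. In this setting, these results give the entropic description asked for in~\cite{VQMC}. They also extend the contrast between the W and GHZ states to one between constant and exponential overhead in many-body systems.

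Three questions remain. We do not know whether the square in the bound for gapped references is necessary. We also do not know whether $q$ can be taken equal to $p$, since our proof uses the difference to resample the loss pattern. Finally, we bound only the sampling overhead, and the maps supplied by Uhlmann's theorem need not have efficient circuits. The explicit families in Example~\ref{ex:W} are a natural place to look for efficient implementations.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Extrapolation of exponential sums}\label{app:extra}

Part (ii) below places exact zeros at small integers and uses a Chebyshev polynomial beyond them. This device is familiar from approximate inclusion--exclusion and quantum query complexity~\cite{KLS,BCWZ}.

\begin{lemma}\label{lem:extra}
Let $\tau,\eta\in(0,1]$. In each of the following cases, there is a finite sum $f(s)=\sum_jw_je^{-t_js}$, with real $w_j$, with $t_j\in[0,\tau]$ and with $f(0)=1$, that has the stated properties.

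(i) Given $\Delta\in(0,1]$, we have $|f(s)|\le\eta$ for all $s\ge\Delta$, and $\log\sum_j|w_j|\le c\log^2(2/\eta)/(\tau\Delta)$.

(ii) We have $|f(s)|\le\eta$ for all integers $s\ge1$, and $\log\sum_j|w_j|\le c_\tau\log(2/\eta)$, where $c_\tau$ depends only on $\tau$.
\end{lemma}

\begin{proof}
Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. For $h,\Delta>0$ with $h\Delta\le1$, put
\begin{equation}
f_{m,h,\Delta}(s)=\frac{\mathsf T_m\big(e^{h\Delta}e^{-hs}\big)}{\mathsf T_m(e^{h\Delta})}.
\end{equation}
This is a combination of $e^{-jhs}$ for $0\le j\le m$, and it equals $1$ at $s=0$. By the three-term recurrence, the absolute coefficients of $\mathsf T_m$ sum to at most $3^m$. Also $\mathsf T_m(y)\ge y^m$ for $y\ge1$. So the absolute weights of $f_{m,h,\Delta}$ sum to at most $3^m$. Since $e^{h\Delta}\ge\cosh\sqrt{h\Delta}$, the denominator is at least $\cosh(m\sqrt{h\Delta})$. Therefore
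\begin{equation}\label{eq:cheb}
|f_{m,h,\Delta}(s)|\le2e^{-m\sqrt{h\Delta}}\qquad(s\ge\Delta).
\end{equation}
Part (i) follows with $m=\lceil\ln^2(2/\eta)/(\tau\Delta)\rceil$ and $h=\tau/m$.

For part (ii), choose a positive integer $b$, depending only on $\tau$, such that $(4eb/\tau)\,e^{-\sqrt{b\tau/2}}\le1/2$. Set $r=\lceil\log(2/\eta)\rceil$, $m=br$ and $h=\tau/(2m)$, so that $hr=\tau/(2b)\le1$. Define
\begin{equation}
f(s)=f_{m,h,r}(s)\prod_{l=1}^r\frac{e^{-hs}-e^{-hl}}{1-e^{-hl}} .
\end{equation}
The times that occur are at most $(m+r)h\le\tau$. We have $f(0)=1$, and $f$ vanishes at $1,\dots,r$. Since $1-e^{-hl}\ge hl/2$,
\[
\prod_{l=1}^r(1-e^{-hl})^{-1}\le\frac{(2/h)^r}{r!}\le(4eb/\tau)^r .
\]
Each numerator has modulus at most $1$ for $s\ge0$. For $s\ge r$, Eq.~\eqref{eq:cheb} now gives
\[
|f(s)|\le2\big[(4eb/\tau)\,e^{-\sqrt{b\tau/2}}\big]^r\le2^{1-r}\le\eta .
\]
The absolute weights of $f$ sum to at most $3^{br}(8eb/\tau)^r$.
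\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

For (i), put $\Pi_T^0=\Pi_T-\proj\Omega$. It projects onto the vectors $O\ket\Omega$ with $O$ acting on $X_T$ and $\tr\sigma O=0$. The maximal correlation between $T$ and $T'$ is therefore $\|\Pi_T^0\Pi_{T'}^0\|_\infty$. Any two projectors satisfy $\|P+P'\|_\infty\le1+\|PP'\|_\infty$. Each of $T$ and $T'$ is distributed as the lost set at rate $q$, so
\[
2\,\|\EE_q\Pi_T^0\|_\infty\le\EE\,\|\Pi_T^0+\Pi_{T'}^0\|_\infty\le1+\kappa_q(\sigma).
\]

For (ii), we argue as in the verification of frustration-free ground states~\cite{ZLC}. Split the terms into $g+1$ classes, each with pairwise disjoint supports. Let $G_l$ be the product of $I-h_x$ over class $l$. A term that avoids $T$ annihilates the range of $\Pi_T$. Each term avoids $T$ with some probability $r_x\ge(1-q)^k$, and these events are independent within a class. Hence, for every $l$,
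\begin{equation}\label{eq:class}
\EE_q\Pi_T\le\prod_{x\text{ in class }l}(I-r_xh_x)\le I-(1-q)^k(I-G_l).
\end{equation}
Let $u\perp\Omega$ be a unit vector. Gao's union bound~\cite{Gao} and the detectability lemma, as stated in~\cite[Lemma 4 and Corollary 3]{AAV}, give respectively the two inequalities
\[
1-4\sum_l\langle u,(I-G_l)u\rangle\le\|G_{g+1}\cdots G_1u\|^2\le\frac1{1+\Delta/g^2}.
\]
So some class satisfies $\langle u,(I-G_l)u\rangle\ge\Delta/\big(4(g+1)(\Delta+g^2)\big)$. Substituting this into Eq.~\eqref{eq:class} proves the bound.\hfill$\square$

\end{document}
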